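# How Does a Charlatan Pass the Test? An Urn Proof of the Computational Incompleteness Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How can a forecaster who knows nothing about the weather pass a test designed for experts? Chung, Lui and Pass showed that if an efficient test accepts the true forecasts of every Nature with probability at least $1-\epsilon$, then one efficient, uninformed forecaster passes it with probability at least $1-\epsilon-1/\mathrm{poly}(n)$. This holds against every uniform Nature that has no hidden state and obeys a given polynomial time bound, once the number of days $n$ is large enough.

We give a simpler proof of this theorem at full strength. The forecaster keeps an urn of candidate Natures and rehearses against a random one. After each failure, it duplicates that candidate and discards a random spare. The analysis is a single expectation calculation, and it uses no minimax theorem, multiplicative weights bound, payoff estimate or concentration inequality.

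**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Modes of Computation

**General Terms:** Theory

**Keywords:** Forecast testing; incompleteness; urn processes

## 1. INTRODUCTION

On each of $n$ days, a forecaster announces a probability of rain, and Nature then decides whether it rains. A *test* reads the resulting record and accepts or rejects. We would like the test to be *complete*, meaning that it rarely rejects a forecaster who announces Nature's true probabilities. We would also like it to expose a charlatan, who has no information about Nature.

Sandroni [San03] proved that these goals conflict. For every complete test, the minimax theorem supplies a randomized charlatan who passes with high probability whatever Nature does.

**Efficient charlatans.** Sandroni's charlatan need not be efficient, and Fortnow and Vohra [FV09] designed tests that force it to solve hard computational problems. Chung, Lui and Pass [CLP13] then considered Natures with no hidden state, whose next-day probabilities are efficiently computable from the past outcomes. Their main theorem says that in this setting the charlatan can be efficient too.

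**Theorem 1 ([CLP13], Informally Stated).** *Suppose that an efficient test is complete for all Natures, and fix a polynomial $t$. Then a single uniform efficient forecaster passes the test against every uniform time-$t$ Nature without hidden state, for all sufficiently large $n$. Its failure probability exceeds the completeness error by at most any prescribed inverse polynomial.*

The proof in [CLP13] runs the multiplicative weights algorithm of Freund and Schapire [FS99] over a list of candidate Natures. In every round it estimates, by repeated simulation, the probability of passing against every candidate. It then adapts the regret analysis of [FS99] to these estimates, and uses Chernoff and union bounds to return to the true probabilities. The general uniform min-max theorem of Vadhan and Zheng [VZ13] also builds on [FS99]. We know of no earlier proof of Theorem 1 by another route.

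### 1.1 Our Treatment of the Incompleteness Theorem

**Our approach.** Put balls labeled with candidate Natures into an urn, and forecast as if Nature had been drawn from the urn. By completeness, these forecasts rarely fail against a *random* ball. The difficulty is to do almost as well against *every* ball.

To this end, the charlatan rehearses against a random ball. If it fails, it duplicates that ball and discards a random one, while protecting one original ball of each label. Suppose that some label has $a$ balls besides its original, and consider the quantity
$$1+\frac12+\cdots+\frac1a .$$
The chance of duplicating the label is proportional to $a+1$, and a duplication adds $1/(a+1)$. The chance of discarding the label is proportional to $a$, and a discard subtracts $1/a$. In both cases $a$ cancels.

Thus, however rare the label is, the quantity rises in proportion to the failure probability against *that label*. It falls at most in proportion to the failure probability against a *random ball*. Since the quantity is bounded, the first probability cannot much exceed the second on average over time.

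This calculation (Lemma 2) replaces the regret analysis, the estimation step and the concentration argument. The forecaster also runs the test less often. For an additional error of $1/p$, it needs $O(np^2\log(np))$ runs, compared with $\Theta(np^4\log n\log(np))$ in [CLP13].

**Related work.** We keep three ideas from [CLP13]: listing clocked machines, turning a mixture into one stateless Nature by conditioning, and using the forecaster from a random round. Duplication followed by random removal is a form of Moran's population process [Mor58]. The harmonic potential and its cancellation at a duplication come from Laslier and Laslier [LL17], who use this "discrete logarithm" to study growing urns for tournament games.

Brandl and Brandt [BB21] show that an urn of fixed size approaches the optimal strategies of a symmetric zero-sum game, by comparing it with a differential equation. Regret bounds for finite populations are proved in [CKV17, LA23] by coupling with multiplicative weights, of which our urn is also a relative. Our contribution is an urn rule that can be analyzed directly, and whose rounds reproduce exactly the experiment in the definition of completeness.

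### 1.2 Outline

Section 2 recalls the model. Section 3 states the theorem formally and proves it, without relying on any of the results cited above.

## 2. PRELIMINARIES AND DEFINITIONS

We use the model in which [CLP13, Theorem 5] is stated. Fix a finite set $\mathcal O$ of outcomes, and write $[m]=\{1,\dots,m\}$. A *history* $h$ is a sequence of outcomes, and $ho$ denotes $h$ followed by $o$. Distributions over $\mathcal O$ are written as lists of fractions. (Finite binary expansions are treated at the end of Section 3.)

A *nature* is a deterministic machine $N$ that maps $1^n$ and a history $h$ of length less than $n$ to a distribution $N(1^n,h)$ over $\mathcal O$. It may receive an advice string, and it is *uniform* if it does not. A *forecaster* has the same inputs and outputs, but may toss coins and keep state. The *canonical forecaster* $P_N$ announces $N(1^n,h)$ after history $h$.

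The experiment $(P,N)(1^n)$ lasts $n$ days. On each day, given the history $h$ so far, $P$ announces a forecast and the next outcome is drawn from $N(1^n,h)$. The experiment outputs all forecasts and outcomes. A *test* is a possibly probabilistic machine that maps this output to $1$ (accept) or $0$ (reject).

**Definition 1 (Completeness).** *A test $T$ is* complete with error $\epsilon(\cdot)$ *if $\Pr[T((P_N,N)(1^n))=0]\le\epsilon(n)$ for all natures $N$ and all $n$.*

## 3. A UNIVERSAL CHEATING FORECASTER FROM AN URN

**Theorem 2 ([CLP13, Theorem 5]).** *Let $t$ be a polynomial, $p$ a positive polynomial, and $T$ a probabilistic polynomial-time test that is complete with error $\epsilon(\cdot)$. There is a uniform forecaster $C$, running in time $\mathrm{poly}(n,t(n),p(n))$, such that for every uniform nature $N$ running in time $t(n)$ and all sufficiently large $n$,*
$$\Pr[T((C,N)(1^n))=1]\ \ge\ 1-\epsilon(n)-\frac1{p(n)} .$$

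After enlarging $t$ and $p$ by at most constant factors, we may assume that they have integer coefficients. Fix $n$, write $t,p,\epsilon$ for the values at $n$, and assume without loss of generality that $\epsilon\le1$.

**Candidates and urns.** Let $N_j$ be the $j$-th Turing machine, modified to output a fixed distribution whenever it does not output a distribution within $t$ steps. The *candidates* are $N_1,\dots,N_m$, where $m=n$. Each nature in the theorem is a candidate once $n$ is large enough.

Let $K=4mp$. An *urn* $U$ consists of $m$ *permanent* balls, labeled $1,\dots,m$, and $K$ *spare* balls with labels in $[m]$.

Let $\mu_j(h)$ be the probability that the outcomes generated by $N_j$ begin with $h$. Let $\mu_U(h)$ be the average of $\mu_j(h)$ over the labels $j$ of all $m+K$ balls of $U$. Define a nature $N_U$, with $U$ as its advice, by
$$N_U(1^n,h)(o)=\frac{\mu_U(ho)}{\mu_U(h)},$$
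using a fixed distribution if $\mu_U(h)=0$. Write $P_U$ for its canonical forecaster.

**The cheating forecaster $C$.** Let $H(a)=1+\frac12+\dots+\frac1a$, with $H(0)=0$, and let $L=\lceil 4p(m+K)H(K)\rceil$. On input $1^n$, the forecaster does the following.

1. Start with the urn $U$ whose spare balls are all labeled $1$.
2. Choose $r\in\{0,\dots,L-1\}$ uniformly, and perform $r$ rounds of the following form.
   - **Rehearse.** Look at a uniformly random ball of $U$, say with label $J$, and simulate $T((P_U,N_J)(1^n))$ once.
   - **Update.** If $T$ rejects, add a spare ball labeled $J$, and then discard one of the $K+1$ spare balls uniformly at random.
3. Use $P_U$, for the resulting urn $U$, on all $n$ days of the real experiment.

For now, we take the random choices of $C$ to be exact.

**Claim 1.** *For every $j\in[m]$, we have $\Pr[T((C,N_j)(1^n))=0]\le\epsilon+\frac1{2p}$.*

To prove the claim, write
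$$f(U,j)=\Pr[T((P_U,N_j)(1^n))=0].$$
We first record what completeness gives.

**Lemma 1.** *For every urn $U$, a rehearsal is rejected with probability at most $\epsilon$.*

*Proof.* A rehearsal produces the outcome sequence $\vec o\in\mathcal O^n$ with probability $\mu_U(\vec o)$. So does $N_U$, because the product of its daily probabilities telescopes. The forecasts of $P_U$ are determined by the outcomes. Hence the input to $T$ in a rehearsal is distributed as $(P_U,N_U)(1^n)$, and completeness applies. ∎

Fix $j\in[m]$, and define the *potential* of an urn to be $H(a)$, where $a$ is its number of spare balls labeled $j$.

**Lemma 2.** *In a round that starts from $U$, the expected change in the potential is at least*
$$\frac{f(U,j)}{m+K}-\frac{\epsilon}{K}.$$

*Proof.* The urn has $a+1$ balls labeled $j$, so another is added with probability $\frac{a+1}{m+K}f(U,j)$. This raises the potential by $\frac1{a+1}$. The expected gain is therefore exactly $\frac{f(U,j)}{m+K}$.

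By Lemma 1, a discard takes place with probability at most $\epsilon$. Suppose that at that moment $b$ of the $K+1$ spare balls are labeled $j$. If $b=0$, nothing is lost. Otherwise the potential drops by $\frac1b$ with probability $\frac b{K+1}$, which is $\frac1{K+1}$ in expectation. The expected loss in the round is therefore at most $\frac\epsilon K$. ∎

*Proof of Claim 1.* Let $U_0,\dots,U_L$ be the successive urns in a run of $L$ rounds. Their potentials lie in $[0,H(K)]$, so summing Lemma 2 over the rounds gives
$$\sum_{r=0}^{L-1}\left(\frac{\mathbb E[f(U_r,j)]}{m+K}-\frac\epsilon K\right)\le H(K).$$
Since $C$ uses $P_{U_r}$ for an independent uniform $r$, its probability of rejection against $N_j$ is
$$\frac1L\sum_{r=0}^{L-1}\mathbb E[f(U_r,j)]\ \le\ \epsilon+\frac{m\epsilon}{K}+\frac{(m+K)H(K)}{L}\ \le\ \epsilon+\frac1{4p}+\frac1{4p}.\qquad∎$$

**Running time.** Each $\mu_j(h)$ is a product of at most $n$ fractions of at most $t$ bits, and $\mu_U(h)$ is an average of $m+K$ such products. Thus $P_U$ is computable exactly in time $\mathrm{poly}(n,t,p)$. There are fewer than $L=O(np^2\log(np))$ rounds, each of which runs $T$ once on an input of polynomial length. The forecaster takes no advice and never uses the value of $\epsilon$.

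Apart from the coins of $T$, the forecaster makes at most $D=1+L(n+2)$ random choices. Each is specified by a polynomially long list of fractions, so it can be made from fair coins, in polynomial time, within statistical distance $\frac1{4pD}$. This adds at most $\frac1{4p}$ to the bound in Claim 1. The rejection probability against every candidate is then at most $\epsilon+\frac3{4p}$, which proves Theorem 2. ∎

**Two variants.** If distributions must be written as finite binary expansions, round each output of $N_U$ to such a distribution within statistical distance $\frac1{4pn}$. The rounded machine is again a nature, and we let $P_U$ be its canonical forecaster. Its outcome sequence is within distance $\frac1{4p}$ of $\mu_U$, so Lemma 1 holds with $\min\{1,\epsilon+\frac1{4p}\}$ in place of $\epsilon$. The rest of the proof is unchanged and gives the required bound $\epsilon+\frac1p$.

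The extension to logarithmic advice noted in [CLP13] also follows. For a fixed constant $c$, take as candidates the first $n$ clocked machines, each paired with every advice string of at most $c\log_2 n$ bits. Then $m\le 2n^{c+1}$, so $K$ and $L$ remain polynomial and the same proof applies.
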